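\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\dualp}[1]{\left\langle #1 \right\rangle}
\newcommand{\hs}{\mathcal{H}}
\newcommand{\av}{\mathcal{A}}

\begin{document}

\title{Sharp Approximation Rates for Gradient Descent Trained Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Approximation theory describes how accurate a network of width $m$ can be, but not how accurate it is after training. This paper determines the second quantity for the shallow ReLU networks with trained biases studied by Gentile and Welper. For Sobolev smoothness $0<s<3/2$, gradient descent reaches the $L_2$ error $m^{-s/(5-2s)}$. The previous bound was $m^{-s(1-s)/(8-4s)}$ for $s<1/2$. For $s<1$ the new rate is sharp, however many steps are taken, and strictly slower than the rate $m^{-s/(4-2s)}$ of the best weights. On H\"older classes, gradient descent attains the rate of the best weights. A short separate argument more than doubles the exponent in Welper's companion result for deep networks.
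\end{abstract}

\smallskip
\noindent \textbf{Keywords:} neural networks, approximation, gradient descent, neural tangent kernel, lower bounds

\smallskip
\noindent \textbf{AMS subject classifications:} 41A25, 65K10, 68T07

\section{Introduction}

We are interested in error bounds
\begin{equation} \label{eq:approx}
  \|f_{\theta} - f\|_{L_2} \lesssim m^{-r}
\end{equation}
for all $f$ in a smoothness class, where $f_\theta$ is a network of width $m$ and the weights $\theta$ are computed by gradient descent on a non-convex loss.

If the weights can be chosen freely, sharp \emph{approximation} rates are known for many classes, see the survey \cite{DHP}. Most \emph{optimization} results compare the training with its linearization, given by the neural tangent kernel (NTK) \cite{JGH,COB}. The time for which this comparison is valid is studied in \cite{BL}. Explicit widths that suffice for statistically optimal rates are given in \cite{NM} for shallow and in \cite{ZWW} for deep networks. These two papers need twice differentiable activations, which excludes ReLU.

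The closest earlier results on \emph{approximation and optimization} are those of Gentile and Welper \cite{GW} and Welper \cite{W23} for gradient flow, and of Welper \cite{W24} for gradient descent. Sampling errors are added in \cite{WK}. For shallow ReLU networks in one dimension and Sobolev smoothness $s<1/2$, the papers \cite{GW,W24} prove \eqref{eq:approx} with $r = \frac{s(1-s)}{8-4s}$, which is always below $1/24$. The experiments in \cite{GW} indicate that the true rate is higher, but lower than that of splines.

Less is known about \emph{lower bounds} for trained networks. Breakpoints are known to cluster during training \cite{MBG,WTS}, and unfavorable critical points exist \cite{W24b}. Holzm\"uller and Steinwart \cite{HS} show that gradient descent can be trapped for all times if the biases are initialized at zero. None of these results gives a rate in $m$ for an initialization under which training succeeds.

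This paper finds the exact exponent in the shallow setting of \cite{GW,W24}. We prove \eqref{eq:approx} with $r = s/(5-2s)$ for all $s<3/2$, so that exponents up to $3/4$ occur. For $s<1$ we prove a matching lower bound that holds for all training times. We also show that training loses against the best weights on Sobolev classes and loses nothing on H\"older classes.

\paragraph{Overview}

The results are stated in Section \ref{sec:main}. Section \ref{sec:gd} collects estimates on the gradient descent dynamics. They are used for the upper bound in Section \ref{sec:upper} and for the lower bounds in Section \ref{sec:lower}. Section \ref{sec:deep} treats deep networks.

\paragraph{Notations}

We write $a \lesssim b$ for $a \le Cb$, $a = O(b)$ for $|a| \le Cb$, and $a \sim b$ for $a \lesssim b \lesssim a$. The constants $c,C>0$ may change from line to line. They depend only on the smoothness indices, and for deep networks also on the constants in the assumptions. In particular, they do not depend on the width, the learning rate or the number of steps. The $L_p$ norm is $\|\cdot\|_p$.

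\section{Main Results}
\label{sec:main}

As in \cite{W24}, the loss and the iteration are
\begin{align} \label{eq:gd}
  \ell(\theta) & = \tfrac12 \|f_\theta - f\|_2^2, &
  \theta^{n+1} & = \theta^n - \gamma \nabla \ell(\theta^n).
\end{align}
We denote the residual by $\kappa^n := f_{\theta^n} - f$ and the shifted training time by $t_n := 1 + \gamma n$.

\subsection{Shallow Networks in \texorpdfstring{$1d$}{1d}}

\paragraph{Network}

On $D = [-1,1]$, let
\begin{equation} \label{eq:network}
  f_\theta(x) = \frac{1}{\sqrt m} \sum_{r=1}^m a_r (x - b_r)_+ .
\end{equation}
The signs $a_r = \pm1$ and the initial biases $b_r^0 \in D$ are independent and uniformly distributed. Only the biases $\theta = (b_r)$ are trained. They may leave $D$.

\paragraph{Smoothness}

The NTK has the orthonormal eigenfunctions $\phi_k(x) = \sin(\omega_k(x+1))$, with $\omega_k = \frac\pi4 + \frac\pi2 k$ and $k \ge 0$. Following \cite{GW}, set
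\[
  \|f\|_{\hs^s}^2 := \sum_{k \ge 0} \omega_k^{2s} \dualp{f,\phi_k}^2 .
\]
For $s<1/2$ this is the Sobolev space $H^s(D)$, and thus the space of \cite{W24}. For $1/2<s<3/2$ it is the subspace of $H^s(D)$ with $f(-1)=0$. More generally, let $\bar f$ be the extension of $f$ to $\real$ that is odd about $-1$ and even about $1$. With $\Delta_y^2 f := \bar f(\cdot+y) - 2\bar f + \bar f(\cdot-y)$, define the Besov norm
\[
  \|f\|_{B^s_p} := \|f\|_{L_p(D)} + \sup_{y>0} y^{-s} \|\Delta_y^2 f\|_{L_p(D)} .
\]
From $\Delta_y^2 \phi_k = -4\sin^2(\omega_k y/2)\phi_k$ we get $\|f\|_{B^s_2} \lesssim \|f\|_{\hs^s}$ for $s \le 2$. For $s<1$, the space $B^s_\infty$ consists of the $s$-H\"older functions with $f(-1)=0$.

\paragraph{Results}

\begin{theorem} \label{th:upper}
  Let $2 \le p \le \infty$, $0<s<1+1/p$ and $R \ge 1$. With probability at least $1 - Ce^{-R}$, the following holds for all learning rates $0<\gamma\le 1/2$ and all targets with $\|f\|_{B^s_p} \le R$. The network \eqref{eq:network} trained by \eqref{eq:gd} satisfies
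  \begin{align*}
    \|\kappa^n\|_p & \le C R\, t_n^{-s/2} &
    \text{whenever} \quad t_n & \le T := c \left(m/R^2\right)^{\frac{1}{2+1/p-s}} .
  \end{align*}
  If moreover $T \ge 1$ and $\|f\|_\infty \le \sqrt m$, then $\|\kappa^n\|_2 \le CR \min\{t_n,T\}^{-s/2}$ for all $n$.
\end{theorem}

The proof is in Section \ref{sec:upper}. For fixed $R$ and $t_n \sim T$, we obtain
\begin{align*}
  \|\kappa^n\|_2 & \lesssim m^{-\frac{s}{5-2s}} \quad (f \in \hs^s,\ s<\tfrac32), &
  \|\kappa^n\|_\infty & \lesssim m^{-\frac{s}{4-2s}} \quad (f \in B^s_\infty,\ s<1).
\end{align*}
The next two results, proven in Section \ref{sec:lower}, show that both exponents are exact for $s<1$.

\begin{theorem} \label{th:lower}
  Let $0<s<1$. For every sufficiently large $m$ there is a deterministic target with $\|f\|_{\hs^s} \le 1$ such that, with probability at least $1 - C/m$, for all $0<\gamma\le1/2$
  \[
    \inf_{n \ge 0} \|\kappa^n\|_2 \ge c\, m^{-\frac{s}{5-2s}} .
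  \]
\end{theorem}

\begin{proposition} \label{prop:best}
  Let $0<s<1$.
  \begin{enumerate}
    \item For every $m$ there is an $f$ in the unit balls of both $B^s_\infty$ and $\hs^s$ such that $\|f_\theta - f\|_2 \gtrsim m^{-s/(4-2s)}$ for all signs and biases.
    \item If $\|f\|_{B^s_2} \le 1$ and each sign occurs at least $m/4$ times, then $\inf_\theta \|f_\theta - f\|_2 \lesssim m^{-s/(4-2s)}$.
  \end{enumerate}
\end{proposition}

In summary, for $0<s<1$ the worst case exponents $r$ in \eqref{eq:approx} are as follows.
\begin{center}
  \renewcommand{\arraystretch}{1.5}
  \begin{tabular}{l|cc}
    & gradient descent & best weights \\ \hline
    Sobolev ball of $\hs^s$ & $\frac{s}{5-2s}$ & $\frac{s}{4-2s}$ \\
    H\"older ball of $B^s_\infty$ & $\frac{s}{4-2s}$ & $\frac{s}{4-2s}$
  \end{tabular}
\end{center}
On the range $s<1/2$ of \cite[Theorem 2.1]{W24}, the Sobolev exponent is larger than the one given there by a factor between $8/5$ and $3$. We do not prove sharpness for $1 \le s<3/2$.

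The rates agree with the experiments in \cite[Table 1]{GW}, although those use the Adam optimizer. The step function belongs to $B^{1/2}_2$ and the cusp $1-\sqrt{|x|}$ to $B^1_2$, so that Theorem \ref{th:upper} gives $r=1/8$ and $r=1/3$. The observed orders for $m \ge 100$ are $0.11$--$0.14$ and $0.32$--$0.42$.

If $R$ is a small power of $m$, the failure probability is exponentially small in a power of $m$, as in \cite{W24}, at an arbitrarily small cost in $r$. Unlike that paper, we keep the learning rate bounded, because the linearized iteration is already unstable for $\gamma > \pi^2/4$.

\subsection{Deep Networks in Multiple Dimensions}

The second setting of \cite{W24} has inputs $x \in \mathbb{S}^{d-1}$, fixed depth $L$, widths $m_k \sim m$ and
\begin{align*}
  z^1 & = W^0 \mathsf{V} x, & z^{k+1} & = W^k m_k^{-1/2} \sigma(z^k), & f_\theta & = z^{L+1} .
\end{align*}
The matrix $\mathsf V$ has orthonormal columns, $W^0,\dots,W^{L-1}$ are standard Gaussian, $W^L$ is a row of random signs, and only $\theta = W^{L-1}$ is trained. We keep the assumptions of \cite[Theorem 2.2]{W24} on the activation, the forward process and the NTK operator $H$. They enter only through the following three facts.
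\begin{enumerate}
  \item $|\sigma(x)| \lesssim |x|$ and $|\sigma'|, |\sigma''| \lesssim 1$.
  \item $\dualp{v,Hv} \gtrsim \|v\|_{H^{-\beta}}^2$ for some $\beta>0$.
  \item For $1 \le \tau \le cm$, with probability at least $1-Ce^{-\tau}$, the initial empirical NTK differs from its limit by at most $C\sqrt{\tau/m}$ in the maximum norm \cite[Lemma 4.4]{W23}.
\end{enumerate}

\begin{theorem} \label{th:deep}
  Let $0<s\le\beta$, $1 \le \tau \le cm$ and $0<\gamma \le c$. With probability at least $1-Ce^{-\tau}$,
  \[
    \min_{k \le n} \|\kappa^k\|_2 \lesssim e_n := \|\kappa^0\|_{H^s} \left( \frac{1}{\gamma n} + \sqrt{\frac{\tau}{m}} \right)^{\frac{s}{2\beta}}
  \]
  for all $n \ge 1$ with $e_n \le 1$.
\end{theorem}

The proof is in Section \ref{sec:deep}. For fixed $\tau$, the resulting exponent is $\frac{s}{4\beta}$. The exponent in \cite{W24} is $\frac{\alpha}{1+\alpha}\frac{s}{4\beta}$ with $\alpha<1-s$, which is less than half as large. We do not claim that Theorem \ref{th:deep} is sharp, and coercivity remains an assumption.

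\section{Gradient Descent Dynamics}
\label{sec:gd}

This section and the next two concern the shallow network. Let $\hat x$ be the point of $D$ closest to $x \in \real$, and define
\begin{align*}
  Vu(x) & := \int_{-1}^x u, & V^*u(x) & := \int_{\hat x}^1 u, & H & := \tfrac12 VV^* .
\end{align*}
The operator $H$ is the NTK. With $K^n := V^*\kappa^n$, gradient descent reads
\begin{equation} \label{eq:step}
  b_r^{n+1} = b_r^n + \gamma m^{-1/2} a_r K^n(b_r^n).
\end{equation}

At time $t$, the linearized iteration resolves the length scale $t^{-1/2}$. We will see that the linearization remains valid until the biases have moved by this distance. For $f \in \hs^s$ they move by at most a multiple of $m^{-1/2}t^{(3-2s)/4}$, and equating the two lengths gives the time $T$ of Theorem \ref{th:upper}.

\subsection{Initial Weights}

Let $N_\pm(I)$ be the number of neurons with $a_r = \pm1$ and $b_r^0 \in I$.

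\begin{lemma} \label{lemma:initial}
  Let $0 \le \nu<1/2$ and $R \ge 1$. With probability at least $1-Ce^{-R}$, all intervals $I \subset D$ satisfy
  \begin{equation} \label{eq:count}
    \big| N_\pm(I) - m|I|/4 \big| \le C_\nu R \sqrt m\, (|I| + 1/m)^\nu .
  \end{equation}
\end{lemma}

\begin{proof}
  Divide $D$ dyadically down to level $J = \lceil \log_2 m \rceil$. For an interval of level $j \le J$, the count is binomial with mean $m2^{-j-1} \ge 1/4$. By Bernstein's inequality, it deviates from the mean by $O((R+j)\sqrt{m2^{-j}})$, except with probability $2e^{-R-j}$. These probabilities sum to $O(e^{-R})$. Any interval is a union of at most two dyadic intervals per level and two subsets of level $J$ intervals. Summing their deviations gives the claim.
\end{proof}

From now on we assume \eqref{eq:count} with $\nu = \max\{0,s-1\}$. All further arguments are deterministic. As usual for transport problems on a line, we label the neurons by quantiles. Sort them by initial bias and cut $D$ into $m$ intervals of equal length. For a \emph{label} $y$ in the $r$th interval, set $a(y) = a_r$ and $b^n(y) = b_r^n$. Applying \eqref{eq:count} to the intervals $[-1,x]$ gives
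\begin{align} \label{eq:initial}
  |b^0(y) - y| & \lesssim \frac{R}{\sqrt m}, &
  \Big| \int_I a \Big| & \lesssim \frac{R}{\sqrt m}, &
  \|f_{\theta^0}'\|_\infty & \lesssim R
\end{align}
for all labels $y$ and intervals $I \subset D$.

\subsection{The Linearized Iteration}

Let $S_n := (I - \gamma H)^n$ and $\Sigma_n := \gamma \sum_{k<n} S_k$. We bound these operators by the local averages
\[
  \av_t u(x) := \int_D \frac{\sqrt t\, |u(y)|}{(1+\sqrt t\,|x-y|)^3} \, dy ,
\]
which satisfy $\|\av_t u\|_p \le \|u\|_p$.

\begin{lemma} \label{lemma:kernel}
  Let $0<\gamma\le1$ and $t = t_n$. Each operator $X$ in the list
  \begin{gather*}
    S_n - I, \quad t^{1/2} S_n V, \quad t^{1/2} V^* S_n, \quad t H S_n, \\
    t V^* S_n V, \quad t^{3/2} H S_n V, \quad t^{-1/2} V^*\Sigma_n, \quad V^* \Sigma_n V
  \end{gather*}
  satisfies $|Xu| \lesssim \av_t u$ on $D$. Moreover,
  \begin{equation} \label{eq:jackson}
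    \|S_n u\|_p \lesssim \int_0^\infty \frac{\sqrt t\, \|\Delta_y^2 u\|_p}{(1+\sqrt t\, y)^3} \, dy .
  \end{equation}
\end{lemma}

\begin{proof}
  With $\psi_k(x) = \cos(\omega_k(x+1))$, we have $V^*\phi_k = \psi_k/\omega_k$ and $V\psi_k = \phi_k/\omega_k$. Let $\chi$ be smooth and even, zero on $[-\frac34,\frac34]$ and one outside $(-\frac\pi4,\frac\pi4)$. Set
  \[
    M(z) := \chi(\sqrt t z) \Big(1 - \frac{\gamma}{2tz^2}\Big)^n .
  \]
  Up to a constant factor, each $X$ multiplies the $k$th sine or cosine coefficient by one of the symbols
  \[
    M-1, \quad M/z, \quad M/z^2, \quad M/z^3, \quad z(1-M),
  \]
  evaluated at $z = \omega_k/\sqrt t$. The odd symbols also exchange $\phi_k$ and $\psi_k$.

  On the support of $M$ we have $\gamma/(2tz^2) \le 1/(2tz^2) \le 8/9$. Therefore $|M^{(j)}(z)| \lesssim |z|^{-j} e^{-c/z^2}$ for $j \le 3$. For $|z| \ge 1$ we have $M(z) = 1 - \frac{\gamma n}{2t} z^{-2} + O(z^{-4})$, and this expansion can be differentiated. Hence, after subtracting a bounded multiple of $z/(1+z^2)$, each symbol and its first three derivatives are bounded in $L_1(\real)$. The subtracted term is the Fourier transform of a multiple of $\operatorname{sign}(x)e^{-|x|}$. Thus each symbol is the Fourier transform of a function bounded by $C(1+|x|)^{-3}$.

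  It follows that $Xu$ is the convolution of a kernel $|k(x)| \lesssim \sqrt t(1+\sqrt t|x|)^{-3}$ with the extension of $u$ that has the symmetries of the $\phi_k$, or of the $\psi_k$. The reflected copies of $y \in D$ are no closer to $x \in D$ than $y$ is, and there are four per period. Since $t \ge 1$, summing over them gives $|Xu| \lesssim \av_t u$. For $X = S_n - I$, the kernel is even with integral $M(0)-1 = -1$. Hence $S_n u = \int_0^\infty k(y) \Delta_y^2 u \, dy$, which gives \eqref{eq:jackson}.
\end{proof}

\begin{lemma} \label{lemma:linear}
  Under the assumptions of Theorem \ref{th:upper}, $\|S_n \kappa^0\|_p \lesssim R\, t_n^{-s/2}$ for $t_n \le m$.
\end{lemma}

\begin{proof}
  For $S_n f$ this follows from \eqref{eq:jackson}. By \eqref{eq:count},
  $|f_{\theta^0}'(x) - f_{\theta^0}'(x')| \lesssim R(|x-x'|+1/m)^\nu$ on $D$, and $f_{\theta^0}(-1)=0$. Let $y \le 1$. Then $|\Delta_y^2 f_{\theta^0}| \lesssim Ry(y+1/m)^\nu$ on $[-1,1-y]$ and $|\Delta_y^2 f_{\theta^0}| \lesssim Ry$ on $[1-y,1]$. Since $\nu \le 1/p$, we get $\|\Delta_y^2 f_{\theta^0}\|_p \lesssim Ry(y+1/m)^\nu$. This also holds for $y>1$, by \eqref{eq:initial}. Now use \eqref{eq:jackson} and $s \le 1+\nu<2$.
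\end{proof}

\subsection{Perturbations}

The next lemma shows that the linearization error is local. It also bounds the motion of the biases by the change of the network.

\begin{lemma} \label{lemma:perturbation}
  Let $b, \tilde b$ be two bias vectors, viewed as functions of the label, with networks $g, \tilde g$. Assume that the projections of $b(y)$ and $\tilde b(y)$ onto $D$ are within distance $d(y)$ of $y$. Set $v := \sqrt m\, a(\tilde b - b)$ and $Q := \tilde g - g + \frac12 Vv$. Then for $x \in D$
  \begin{equation} \label{eq:Q}
    |Q(x)| \le \frac12 \int_{\{y \in D:\, |x-y| \le d(y)\}} |v(y)| \, dy .
  \end{equation}
  For $0<w\le1/2$, let $J_y = [y,y+w]$ if $y<0$ and $J_y = [y-w,y]$ otherwise. Then
  \begin{equation} \label{eq:window}
    |v(y)| \le \frac2w \sum_{x \in \partial J_y} \big( |\tilde g - g| + |Q| \big)(x) + \sup_{y' \in J_y} |v(y) - v(y')| .
  \end{equation}
\end{lemma}

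\begin{proof}
  We have $g(x) = \frac{\sqrt m}{2} \int_D a(y)(x-b(y))_+ \, dy$. Hence $\tilde g(x) - g(x) = -\frac12 \int_D v(y) \chi(x,y) \, dy$, where $\chi(x,y) \in [0,1]$ is the average of $1_{x>z}$ over $z$ between $b(y)$ and $\tilde b(y)$. It equals $1_{x>y}$ if $|x-y|>d(y)$, which proves \eqref{eq:Q}. For \eqref{eq:window}, compute the average of $v$ over $J_y$ from $Vv = 2(Q - \tilde g + g)$.
\end{proof}

For the iterates $b = b^k$ and $\tilde b = b^n$, we write $v^{k,n}$ and $Q^{k,n}$. By \eqref{eq:step},
\begin{align} \label{eq:v}
  v^{k,n}(y) & = \gamma \sum_{j=k}^{n-1} K^j(b^j(y)), &
  \kappa^n - \kappa^k & = -\tfrac12 V v^{k,n} + Q^{k,n} .
\end{align}
Both quantities are additive over adjacent time intervals. For any additive $E^{k,n}$ and operators $X_k$, summation by parts gives
\begin{equation} \label{eq:parts}
  \sum_{j<n} X_{n-1-j} E^{j,j+1} = X_n E^{0,n} + \sum_{k=1}^n (X_{k-1} - X_k) E^{n-k,n} .
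\end{equation}
This is a discrete form of the classical treatment of H\"older continuous forcing terms for analytic semigroups \cite[Chapter 4]{Pazy}. Finally, any time interval can be split into \emph{blocks} $[k,k']$ with $2t_k \le t_{k'} \le 3t_k$, except that the last block may be shorter.

\section{Proof of Main Results: Upper Bound}
\label{sec:upper}

\subsection{Setup}

Let $\alpha := (1+1/p-s)/2 > 0$, and let $A$ be a large constant. The implicit constants in the induction below do not depend on $A$. We show for all $j$ with $t_j \le T$ that
\begin{align} \label{eq:induction}
  \|\kappa^j\|_p & \le A R\, t_j^{-s/2}, &
  \sup_y |b^j(y) - y| & \le A^2 R\, m^{-1/2} t_j^\alpha .
\end{align}
For $j=0$ this follows from \eqref{eq:initial}. Assume it for $j<n$, where $t_n \le T$, and set $h := 2A^2 R\, m^{-1/2} t_n^\alpha$. We choose the constant in $T$ so small that
\begin{equation} \label{eq:h}
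  h \le A^{-2} t_n^{-1/2} .
\end{equation}
Since $\gamma\|K^{n-1}\|_\infty \le \|\kappa^{n-1}\|_p$, one step moves each bias by at most $m^{-1/2}\|\kappa^{n-1}\|_p$ and changes the network by at most $\|\kappa^{n-1}\|_p$. Therefore
\begin{align} \label{eq:weak}
  \|\kappa^j\|_p & \lesssim A R\, t_j^{-s/2}, & |b^j(y) - y| & \le h, & j & \le n .
\end{align}
We extend $\kappa^j$ by zero outside $D$.

\subsection{Weights Stay Close to Initial}

Let $k<k'\le n$, $v = v^{k,k'}$ and $B := \max_{k \le j \le k'} \|\kappa^j\|_p$. By \eqref{eq:Q}, $\|Q^{k,k'}\|_p \le h\|v\|_p$. Apply \eqref{eq:window} with $w = \frac12 t_{k'-k}^{-1/2}$, so that $h/w \le 2A^{-2}$. By \eqref{eq:v}, the last term in \eqref{eq:window} is at most
\begin{equation} \label{eq:osc}
  \gamma \sum_{j=k}^{k'-1} \int_{y-2w}^{y+2w} |\kappa^j| .
\end{equation}
Taking norms gives $\|v\|_p \lesssim w^{-1}(B + h\|v\|_p) + w\, t_{k'-k} B$. For large $A$ we can absorb the term with $\|v\|_p$. Furthermore, $|v(y)|$ is at most the average of $|v|$ over $J_y$ plus \eqref{eq:osc}. With H\"older's inequality, we conclude that
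\begin{align} \label{eq:increments}
  \|v^{k,k'}\|_p & \lesssim B\, t_{k'-k}^{1/2}, &
  \|v^{k,k'}\|_\infty & \lesssim B\, t_{k'-k}^{(1+1/p)/2} .
\end{align}
On a block, the second bound is $O(AR\,t_k^\alpha)$. Summing over the blocks of $[0,n]$ gives $\|v^{0,n}\|_\infty \lesssim AR\,t_n^\alpha$. With \eqref{eq:initial} and large $A$, this proves the second part of \eqref{eq:induction} for $j=n$.

\subsection{Accumulated Linearization Error}

Define
\begin{align*}
  e^{k,n}(y) & := \gamma \sum_{j=k}^{n-1} \big[ K^j(b^j(y)) - K^j(y) \big], \\
  E^{k,n} & := Q^{k,n} - \tfrac12 V e^{k,n} = \kappa^n - \kappa^k + \gamma \sum_{j=k}^{n-1} H\kappa^j .
\end{align*}
Over long time intervals, the bound \eqref{eq:Q} is too weak for large $s$. Instead, we count the biases that cross a given point.

\begin{lemma} \label{lemma:crossing}
  Assume \eqref{eq:h} and \eqref{eq:weak}. For every $k \le n$ there is a splitting $E^{0,k} = F_0 + VF_1$ with
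  \[
    \|F_0\|_p + t_n^{-1/2} \|F_1\|_p \lesssim R\, t_n^{-s/2} .
  \]
\end{lemma}

\begin{proof}
  Let $U := \gamma \sum_{j<k} K^j$ and $v_r := \sqrt m\, a_r(b_r^k - b_r^0)$, so that $|v_r| \le 2h\sqrt m$. For almost every $x$,
  \begin{align*}
    (E^{0,k})'(x) & = \frac{U(x)}2 - \sum_r z_r(v_r), &
    z_r(u) & := \frac{a_r}{\sqrt m} \left( 1_{b_r^0<x} - 1_{b_r^0 < x - a_r u/\sqrt m} \right).
  \end{align*}
  Each $z_r$ is nondecreasing. It vanishes for $|u| \le 2h\sqrt m$ unless $|b_r^0 - x| \le 2h$. The neurons with $|b_r^0 - x| \le 2h$ include the one with label $x$, and they satisfy
  \[
    |v_r - U(x)| \le \Lambda(x) := \gamma \sum_{j<k} \int_{x-4h}^{x+4h} |\kappa^j| .
  \]
  If $u_-$ and $u_+$ are the smallest and largest of their $v_r$, then $\sum_r z_r(v_r)$ lies between $\sum_r z_r(u_-)$ and $\sum_r z_r(u_+)$.

  For fixed $|u| \le 2h\sqrt m$, the sum $\sqrt m \sum_r z_r(u)$ has the sign of $u$. It counts the positive neurons in an interval of length $|u|/\sqrt m$ on one side of $x$ and the negative neurons in such an interval on the other side. By \eqref{eq:count}, $\sum_r z_r(u) = u/2 + O(Rh^\nu)$ if $|x| \le 1-2h$. In the two boundary layers $|x|>1-2h$, there is an extra error of at most $h\sqrt m$. Hence $(E^{0,k})' = F_2 + F_3$, where $|F_2| \lesssim \Lambda + Rh^\nu$, and $F_3$ is supported in the layers with $|F_3| \le h\sqrt m$. By \eqref{eq:h}, \eqref{eq:weak} and $s \le 1+\nu < 2$,
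  \[
    \|F_2\|_p \lesssim hAR\, t_n^{1-s/2} + Rh^\nu \lesssim R\, t_n^{(1-s)/2} .
  \]

  By \eqref{eq:Q}, $|E^{0,k}(-1)| = |Q^{0,k}(-1)| \le \sqrt m h^2$. Thus $F_4 := E^{0,k}(-1) + VF_3$ is $O(\sqrt m h^2)$, and it equals a constant $c_0$ between the layers. Let $\chi(x) = \min\{1, t_n^{1/2}(x+1)\}$ and set
  \begin{align*}
    F_0 & := F_4 - c_0\chi, & F_1 & := F_2 + c_0\chi' .
  \end{align*}
  The functions $F_0$ and $t_n^{-1/2}c_0\chi'$ are $O(\sqrt m h^2)$ and are supported on sets of measure $O(t_n^{-1/2})$. It remains to note that, by the definition of $h$ and \eqref{eq:h},
  \[
    \sqrt m h^2\, t_n^{-1/(2p)} \le 2R\, t_n^{\alpha - 1/2 - 1/(2p)} = 2R\, t_n^{-s/2} . \qedhere
  \]
\end{proof}

\subsection{Proof of Main Result}

\begin{proof}[Proof of Theorem \ref{th:upper}]
  We have $\kappa^{j+1} = (I-\gamma H)\kappa^j + E^{j,j+1}$, so that \eqref{eq:parts} yields
  \[
    \kappa^n = S_n\kappa^0 + S_n E^{0,n} + \gamma \sum_{k=1}^n H S_{k-1} E^{n-k,n} .
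  \]
  By Lemmas \ref{lemma:kernel}, \ref{lemma:linear} and \ref{lemma:crossing}, the first two terms have norm $O(R\,t_n^{-s/2})$.

  If $t_{n-k}<t_n/2$, then $t_k \sim t_n$. We write $E^{n-k,n} = E^{0,n} - E^{0,n-k}$ and obtain $\|HS_{k-1}E^{n-k,n}\|_p \lesssim R\,t_n^{-1-s/2}$ from Lemmas \ref{lemma:kernel} and \ref{lemma:crossing}.

  If $t_{n-k} \ge t_n/2$, then \eqref{eq:Q}, \eqref{eq:weak} and \eqref{eq:increments} give
  \begin{align*}
    \|Q^{n-k,n}\|_p & \lesssim h\, t_k^{1/2} AR\, t_n^{-s/2}, &
    \|e^{n-k,n}\|_p & \lesssim h\, t_k AR\, t_n^{-s/2} .
  \end{align*}
  Hence $\|HS_{k-1}E^{n-k,n}\|_p \lesssim h\,t_k^{-1/2} AR\,t_n^{-s/2}$ by Lemma \ref{lemma:kernel}.

  Summing over $k$ and using \eqref{eq:h}, we arrive at $\|\kappa^n\|_p \le CR\,t_n^{-s/2}$ with $C$ independent of $A$. The choice $A \ge C$ closes the induction.

  For the last claim, let $\Delta = -\gamma\nabla\ell(\theta^n)$, with Euclidean norm $|\Delta|$. The step changes the network by at most $|\Delta|$ in the maximum norm, and $K^n$ has Lipschitz constant $\|\kappa^n\|_\infty$. Therefore
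  \[
    \ell(\theta^{n+1}) - \ell(\theta^n)
    \le - \frac1{\sqrt m} \sum_r a_r \int_{b_r^n}^{b_r^{n+1}} K^n + |\Delta|^2
    \le \left( -\frac1\gamma + \frac{\|\kappa^n\|_\infty}{2\sqrt m} + 1 \right) |\Delta|^2 .
  \]
  If $\ell(\theta^n) \le \ell(\theta^0)$, then $\|f_{\theta^n}\|_2 \lesssim R$. Because $T \ge 1$, this is an arbitrarily small multiple of $\sqrt m$ if the constant in $T$ is small. Since $f_{\theta^n}$ is $\sqrt m$-Lipschitz, it follows that $\|f_{\theta^n}\|_\infty \le \sqrt m$ and $\|\kappa^n\|_\infty \le 2\sqrt m$. By induction, the loss never increases.
\end{proof}

\section{Proof of Main Results: Lower Bounds}
\label{sec:lower}

We use an oscillating target whose amplitude is everywhere too large for the neurons within one wavelength. Each period then acts as a potential well that holds its neurons forever. The error comes from the longest waves, which have length $\sim m^{-1/(5-2s)}$. The shorter waves cost little smoothness, and they prevent a supply of neurons from the rest of $D$. The main work is to show that the force generated by the network itself never lifts the neurons out of their wells.

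\subsection{Setup}

We choose a small $\eta>0$, then a small $\delta>0$ depending on $\eta$, and then take $m$ large. Implicit constants depend only on $s$. Let $R = \log m$, $\varepsilon = m^{-1/(5-2s)}$ and
\begin{align*}
  \rho(x) & := \frac{\delta\, \varepsilon^{3/2}}{\sqrt{\varepsilon+1-x}}, &
  h & := \delta\rho, &
  \lambda & := \sqrt m\, h, &
  \mu & := \rho^2 .
\end{align*}
The local wavelength will be $2\pi h$, and $1/\mu$ is the time that a neuron needs to reach its well. All four functions increase on $D$. We mark their values at $-1$ by a subscript $*$. Since $\rho \le \delta\varepsilon$, they change by a factor $1+O(\delta^2)$ over a distance $O(h)$, and by a factor $1+O(\delta^{1/2})$ over a distance $\delta^{-1/2}\rho$. Moreover, $\int_D \lambda \lesssim \lambda_*$. In this section $\alpha := (2+s)/6 < 1/2$. Then $\lambda_*\rho_*^{1-2\alpha}$ grows like $m^{(1-s)/(10-4s)}$, so that
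\begin{equation} \label{eq:R}
  R \le \delta \lambda_* \rho_*^{1-2\alpha} \le \delta\lambda_* .
\end{equation}

\paragraph{Target}

Let $0 \le \chi \le 1$ be smooth, zero near $-1$ and one on $[-1+h_*,1]$, with $|\chi^{(j)}| \lesssim h_*^{-j}$ for $j \le 2$. Define
\begin{align*}
  \varphi(x) & := -\int_x^1 \frac{1}{h}, &
  P & := \chi \lambda\mu \sin\varphi, &
  f & := -P' .
\end{align*}
Then $V^*f = P$, $P(-1) = f(-1) = 0$, $|f| \lesssim \sqrt m\mu$ and $|f'| \lesssim \sqrt m\mu/h$. By Parseval's identity,
\[
  \|f\|_{\hs^s}^2 \sim \int_{-4}^4 \int_\real \frac{|\bar f(x) - \bar f(y)|^2}{|x-y|^{1+2s}} \, dy \, dx .
\]
Extend $h$ and $\mu$ by even reflections. For $|x-y| \le 2h(x)$ we use the bound on $f'$. For all other pairs, $|x-y|$ exceeds both $h(x)$ and $h(y)$, and we use the bound on $f$. Since $s<1$, this gives
\[
  \|f\|_{\hs^s}^2 \lesssim \int_D m\mu^2 h^{-2s} \lesssim \delta^{4-4s}\, m\, \varepsilon^{5-2s} = \delta^{4-4s} .
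\]
Thus $\|f\|_{\hs^s} \le 1$ for small $\delta$.

The points with $\varphi \in 2\pi\mathbb Z$ cut $D$ into \emph{cells} of length $2\pi h(1+O(\delta^2))$, except that the leftmost cell may be shorter. We call the three cells at either end \emph{boundary cells}. All other cells, and the labels in them, are \emph{interior}.

\paragraph{Induction Hypotheses}

Write $g^n := f_{\theta^n}$ and $G^n := V^*g^n$, so that $K^n = G^n - P$. Define
\begin{align*}
  Y^0 & := 0, &
  Y^{n+1} & := (1-\gamma\mu)Y^n + \gamma G^n, \\
  q^n & := g^n(-1), &
  \Gamma^n & := \lambda\rho\,\big(1 + (\mu t_n)^{-\alpha}\big).
\end{align*}
The function $Y^n$ accumulates the force $G$ over the local time $1/\mu$. The number $q^n$ is the contribution of the neurons that have left $D$ to the left.

\begin{proposition} \label{prop:trap}
  There is a constant $A$, depending only on $s$, such that for all $n \ge 0$:
  \begin{enumerate}
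    \item[(a)] $|\hat b^n(y) - y| \le 40h(y)$ for all labels, and $|b^n(y) - y| \le 7h(y)$ for interior labels.
    \item[(b)] $|g^n| \le A\Gamma^n$ on $D$.
    \item[(c)] $|Y^n| \le \eta\lambda$ on $D$.
    \item[(d)] $|q^n| \le \eta^2\lambda_*\rho_*$.
  \end{enumerate}
\end{proposition}

For $n=0$ this follows from \eqref{eq:initial} and \eqref{eq:R}. We assume (a)--(d) for all $j<n$ and prove them for $n$ in the next four subsections. The constant $A$ is fixed in Section \ref{sec:b}, from estimates that do not involve it. Elsewhere it is part of the implicit constants.

\subsection{Weights Stay Close to Initial}
\label{sec:a}

For $j<n$, (b) gives $\|G^j\|_\infty \lesssim \int_D \Gamma^0 \lesssim \varepsilon^{1-2\alpha}\lambda_*$. Also $\|P\|_\infty \lesssim \varepsilon^{3/2}\lambda_*$. For large $m$, each step therefore moves each bias by at most $\delta h_*$, and $|Y^n| \le 2\eta\lambda$. Likewise $\|\kappa^j\|_\infty \le \sqrt m$, so that the maps $b \mapsto b \pm \gamma m^{-1/2}K^j(b)$ are increasing. Hence neurons of equal sign keep their order.

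Fix an interior label $y$, and evaluate $a,h,\lambda,\mu,Y^j,b^j$ at $y$. Let $\vartheta_y := \varphi(y)$ if $a=1$ and $\vartheta_y := \varphi(y)+\pi$ if $a=-1$. Define the phase
\[
  \vartheta^j := \vartheta_y + (b^j - y)/h .
\]
By \eqref{eq:initial} and \eqref{eq:R}, $\vartheta^0 = \vartheta_y + O(\delta)$. For $j<n$, (a) places $b^j$ in $[-1+h_*,1]$, so that
\begin{equation} \label{eq:P}
  aP(b^j) = \lambda\mu\,\big(\sin\vartheta^j + O(\delta)\big).
\end{equation}
By (b), $|G^j(b^j) - G^j(y)| \lesssim h\Gamma^j$. Thus \eqref{eq:step} becomes
\[
  \vartheta^{j+1} - \vartheta^j = \frac{a}{\lambda}(Y^{j+1} - Y^j) + \gamma\mu \Big[ -\sin\vartheta^j + \frac{aY^j}{\lambda} + O\big(\delta + \delta(\mu t_j)^{-\alpha}\big) \Big].
\]
The error terms of the steps with $\mu t_j \le 1$ sum to $O(\delta)$. We subtract their partial sums, the offset $\vartheta^0 - \vartheta_y$ and $aY^j/\lambda$ from $\vartheta^j$. This gives a sequence $\zeta^0,\dots,\zeta^n$ with
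\begin{equation} \label{eq:pendulum}
  \begin{aligned}
    \zeta^0 & = \vartheta_y, & \zeta^{j+1} & = \zeta^j - \gamma\mu(\sin\zeta^j - \xi^j), \\
    |\zeta^j - \vartheta^j| & \le |Y^j|/\lambda + C\delta, \qquad & |\xi^j| & \le 2|Y^j|/\lambda + C\delta .
  \end{aligned}
\end{equation}
By (c), $|\xi^j| \le 3\eta$ for $j<n$. The map $\zeta \mapsto \zeta - \gamma\mu\sin\zeta$ is increasing. Therefore the sequence cannot cross a point of $\frac\pi2 + 2\pi\mathbb Z$ upwards, or a point of $-\frac\pi2 + 2\pi\mathbb Z$ downwards. Hence $|\zeta^n - \vartheta_y| \le 2\pi$ and $|\vartheta^n - \vartheta_y| \le 7$, which is (a) for interior labels.

By \eqref{eq:initial} and \eqref{eq:R}, the fourth cell from either end contains labels of both signs. Since the order is preserved, a label $y$ in a boundary cell and its position $\hat b^n(y)$ both lie within $(8\pi+7+O(\delta))h(y)$ of the adjacent end point. This proves (a).

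\subsection{Network Bounds}
\label{sec:b}

Let $A_n \ge 1$ be the smallest number with $|g^j| \le A_n\Gamma^j$ for all $j \le n$. Besides this definition, the subsection uses only (a) up to time $n$ and (d) before time $n$. Its estimates also hold with any earlier final time in place of $n$.

\paragraph{Increments}

Consider $k<k' \le n$ with $t_{k'} \le 3t_k$, and let $t = t_{k'-k}$ and $v = v^{k,k'}$. Apply \eqref{eq:window} with $w = \max\{\rho(y), \frac12 t^{-1/2}\}$. The interval $J_y$ lies to the left of $y$ or in $[-1,\frac12]$. Hence $\rho \lesssim \rho(y)$ within distance $O(h)$ of $J_y$. From \eqref{eq:Q}, \eqref{eq:v} and (a), we get
\[
  |v(y)| \lesssim \frac{A_n\Gamma^k(y)}{w} + \delta \sup_{\rho(y') \le C\rho(y)} |v(y')| + t\,\big(wA_n\Gamma^k + \lambda\mu\big)(y).
\]
The first and last terms are bounded by a multiple of $A_n\Gamma^k(t^{1/2} + \rho t)$. This weight is a sum of positive powers of $\rho$. We divide by it, take the supremum over $y$ and absorb the middle term. Summing over blocks, with $\alpha<1/2$, gives $|v^{k,n}| \lesssim A_n\Gamma^n(t_{n-k}^{1/2} + \rho\, t_{n-k})$ for all $k \le n$. In this section we set $e^{k,n}(y) := \gamma \sum_{j=k}^{n-1} [G^j(b^j(y)) - G^j(y)]$. Then
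\begin{align} \label{eq:Qe}
  |Q^{k,n}| & \lesssim A_n h\Gamma^n\big(t_{n-k}^{1/2} + \rho\, t_{n-k}\big), &
  |e^{k,n}| & \lesssim A_n h\Gamma^n\, t_{n-k} .
\end{align}

\paragraph{A Damped Equation}

Fix $x_0 \in D$, mark values at $x_0$ by a subscript $0$, and let $\tilde\rho := \rho/\rho_0$. With $E^{k,n} := Q^{k,n} - \frac12 Ve^{k,n}$, we rewrite \eqref{eq:v} as
\begin{equation} \label{eq:damped}
  \begin{aligned}
    g^{j+1} & = (I - \gamma\mu_0 - \gamma H)g^j + E^{j,j+1} + \gamma F^j, \\
    F^j & := \mu_0 g^j + \tfrac12 V[P(b^j)] .
  \end{aligned}
\end{equation}
We will see that the two terms of $F^j$ nearly cancel, because of the restoring force of the wells.

The function $g^j - q^j$ is the network with biases $\hat b^j$. Lemma \ref{lemma:perturbation} with $\hat v^j := \sqrt m\, a(\hat b^j - b^0) = O(\lambda)$ gives $g^j = g^0 + q^j - \frac12 V\hat v^j + O(h\lambda)$. Let
\[
  \Phi^j := P(b^j) - \mu_0\hat v^j ,
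\]
and let $\bar\Phi^j$ be its cellwise average. The function $V(\Phi^j - \bar\Phi^j)$ vanishes at the ends of all cells. Therefore
\begin{equation} \label{eq:F}
  \begin{gathered}
    F^j = \mu_0 g^0 + \mu_0 q^j + \tfrac12 V\bar\Phi^j + Z^j, \\
    |\bar\Phi^j| \lesssim \lambda_0\mu_0(1+\tilde\rho^3), \qquad
    |Z^j| \lesssim \delta\lambda_0\rho_0\mu_0(1+\tilde\rho^4).
  \end{gathered}
\end{equation}
Let $\tilde S_k := (I-\gamma\mu_0-\gamma H)^k$ and $\tilde\Sigma_k := \gamma \sum_{i<k} (1-\gamma\mu_0)^{k-1-i}\tilde S_i$. Solving \eqref{eq:damped} and the recursion for $Y^n(x_0)$ gives
\begin{equation} \label{eq:duhamel}
  \begin{aligned}
    g^n & = \tilde S_n g^0 + \sum_{j<n} \tilde S_{n-1-j}\big(E^{j,j+1} + \gamma F^j\big), \\
    Y^n(x_0) & = V^*\Big[ \tilde\Sigma_n g^0 + \sum_{j<n} \tilde\Sigma_{n-1-j}\big(E^{j,j+1} + \gamma F^j\big) \Big](x_0).
  \end{aligned}
\end{equation}
These operators are $(1-\gamma\mu_0)^k$ times the operators $S_k$ and $\Sigma_k$ for the learning rate $\gamma/(1-\gamma\mu_0) \le 1$. Hence the bounds of Lemma \ref{lemma:kernel} apply with an extra factor $e^{-u_k}$, where $u_k := \mu_0 t_k$. In particular, $|\tilde S_k u| \lesssim e^{-u_k}(|u| + \av_{t_k}u)$. We repeatedly use that $\gamma\mu_0 \sum_k u_k^z e^{-u_k} \lesssim 1$ for each fixed $z>-1$.

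\paragraph{Averages of the Weights}

Call a cell \emph{near} if it is interior and contained in $|y-x_0| \le \delta^{-1/2}\rho_0$. Let $\mathcal F$ be the union of all other cells. With $u = \mu_0 t$, we claim that
\begin{equation} \label{eq:weights}
  \begin{gathered}
    \av_t(1+\tilde\rho^4)(x_0) \lesssim 1+u^{-1/2}, \qquad
    \av_t(1+\tilde\rho^3)(x_0) \lesssim 1+u^{-3/8}, \\
    \av_t\big(1_{\mathcal F}(1+\tilde\rho^3)\big)(x_0) \lesssim \delta^{1/4}(u^{-5/8}+u).
  \end{gathered}
\end{equation}
Let $d = \varepsilon+1-x_0$. For $y \le x_0 + d/2$ we have $\tilde\rho(y)^4 \le 4$. For the remaining $y$, the kernel of $\av_t$ is at most $4t^{-1/2}d^{-2}$, and $\int_D \tilde\rho^4 \le d^2/\varepsilon \le d^2/\rho_0$. This proves the first bound. The other two follow from H\"older's inequality and $\av_t 1_{\mathcal F}(x_0) \lesssim \delta/u + \delta\sqrt u$. In the last estimate, the first term accounts for distances above $\frac12\delta^{-1/2}\rho_0$, and the second for the boundary cells closer to $x_0$.

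\paragraph{The Terms in \eqref{eq:duhamel}}

By \eqref{eq:Qe} and \eqref{eq:weights},
\begin{align*}
  \mathcal E_k & := \big( |Q^{n-k,n}| + \av_{t_k}Q^{n-k,n} + t_k^{-1/2}\av_{t_k}e^{n-k,n} \big)(x_0) \\
  & \lesssim \delta A_n\Gamma^n(x_0)\,(u_k^{1/8} + u_k).
\end{align*}
We apply \eqref{eq:parts}, with $\tilde S_{k-1} - \tilde S_k = \gamma(H+\mu_0)\tilde S_{k-1}$ and $\tilde\Sigma_k - \tilde\Sigma_{k-1} = \gamma(\tilde S_{k-1} - \mu_0\tilde\Sigma_{k-1})$. Up to a constant, the contribution of $E$ to $g^n(x_0)$ is at most
\[
  e^{-u_n}\mathcal E_n + \gamma\mu_0 \sum_{k \le n} (1+u_k^{-1})e^{-u_k}\mathcal E_k \lesssim \delta A_n\Gamma^n(x_0).
\]
Its contribution to $\rho_0Y^n(x_0)$ is at most
\begin{multline*}
  u_n^{1/2}e^{-u_n}\mathcal E_n + \gamma\mu_0 \sum_{k \le n} (u_k^{-1/2}+u_k^{1/2})e^{-u_k}\mathcal E_k \\
  \lesssim \delta A_n\Gamma^n(x_0)\min\{1,u_n^{5/8}\} \lesssim \delta A_n\lambda_0\rho_0 .
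\end{multline*}
The other terms are bounded directly by Lemma \ref{lemma:kernel}, \eqref{eq:F} and \eqref{eq:weights}. For $g^0$ we use $g^0 = V(g^0)'$ and \eqref{eq:initial}. Let $N^j$ be the maximum of $|\bar\Phi^j|/(\lambda_0\mu_0)$ over the near cells. Up to constants, the contributions are
\begin{equation} \label{eq:table}
  \renewcommand{\arraystretch}{1.3}
  \begin{array}{l|l|l}
    \text{from} & \text{to } |g^n(x_0)| & \text{to } |Y^n(x_0)| \\ \hline
    g^0,\ \mu_0 g^0 & R(t_n^{-1/2}+\rho_0) & R \\
    E & \delta A_n\Gamma^n(x_0) & \delta A_n\lambda_0 \\
    Z & \delta\lambda_0\rho_0 & \delta\lambda_0 \\
    \mu_0 q & \max_{j<n}|q^j| & \max_{j<n}|q^j|/\rho_0 \\
    V\bar\Phi & \lambda_0\rho_0 & \lambda_0\big(\delta^{1/4} + \gamma\mu_0\sum_{j<n} e^{-u_{n-j}}N^j\big).
  \end{array}
\end{equation}
By \eqref{eq:R} and (d), the middle column sums to at most $C(1+\delta A_n)\Gamma^n(x_0)$. This holds for every $x_0$ and also for earlier times, so that $A_n \le C(1+\delta A_n)$. For small $\delta$ we obtain $A_n \le 2C =: A$, which is (b).

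\subsection{Cancellation in the Cells}

We show that $N^j \lesssim \eta^3$ for all $j<n$ and all $x_0$. For a label $y$ in a near cell $I$, \eqref{eq:P} and $\hat v^j = a\lambda(\vartheta^j - \vartheta^0)$ give
\begin{equation} \label{eq:Phi}
  \Phi^j(y) = \lambda_0\mu_0\, a(y) \big[ \sin\vartheta^j - \vartheta^j + \vartheta_y + O(\delta^{1/2}) \big].
\end{equation}
Let $\Psi$ be odd and $2\pi$-periodic, with maximum and variation per period $O(1)$. Then
\begin{equation} \label{eq:odd}
  \frac1{|I|} \int_I a(y)\Psi(\vartheta_y) \, dy = O(\delta).
\end{equation}
Indeed, by \eqref{eq:initial}, \eqref{eq:R} and integration by parts, we may replace the indicators of $\{a=\pm1\}$ by $1/2$. The remaining integrals are $O(\delta^2|I|)$, because $\Psi$ has mean zero and $\varphi' = 1/h$ is constant on $I$ up to a factor $1+O(\delta^2)$.

Let $\Theta_u$ be the flow of $\dot\vartheta = -\sin\vartheta$. Choose $U = U(\eta)$ such that $\Theta_U$ takes every point at distance at least $\eta^3$ from $\pi+2\pi\mathbb Z$ to within $\eta/2$ of the nearest multiple of $2\pi$. Constants $C_U$ may depend on $U$.

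\paragraph{Early Times}

Define the nondecreasing function
\[
  \Omega(u) := \sup\big\{ |Y^j(x)|/\lambda(x) : j \le n,\ x \in D,\ \mu(x)\gamma j \le u \big\} \le 1 .
\]
The recursion \eqref{eq:pendulum} is a perturbed Euler scheme for $\Theta$, with step size $\gamma\mu \le \delta$. By the discrete Gr\"onwall inequality,
\begin{equation} \label{eq:euler}
  |\zeta^j - \Theta_u(\vartheta_y)| + |\vartheta^j - \Theta_u(\vartheta_y)| \le C_U(\Omega(u)+\delta)
\end{equation}
for $u = \mu(y)\gamma j \le U+2$. Now let $u = \mu_0\gamma j \le U+1$. On near cells, $\mu = \mu_0(1+O(\delta^{1/2}))$. The map $\Theta_u$ is odd and increasing, and it commutes with shifts by $2\pi$. Thus \eqref{eq:odd} applies to $\Psi = \sin\Theta_u - \Theta_u + \operatorname{id}$, and \eqref{eq:Phi} gives
\begin{equation} \label{eq:N}
  N^j \le C_U \big[ \Omega\big((1+C\delta^{1/2})u\big) + \delta^{1/2} \big].
\end{equation}
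For these $j$, \eqref{eq:Qe} shows that $|q^j| = |Q^{0,j}(-1)| \le C_U\delta\lambda_*\rho_*$. We insert both bounds into the last column of \eqref{eq:table}, for all $x_0$ and all final times up to $n$. Since $\Omega \le 1$, the dilation in \eqref{eq:N} changes the integral of $\Omega$ by at most $C_U\delta^{1/2}$. We obtain
\[
  \Omega(u) \le C_U\delta^{1/4} + C_U \int_0^u \Omega, \qquad u \le U+1 .
\]
Gr\"onwall's inequality yields $\Omega(U+1) \le C_U\delta^{1/4}$. For small $\delta$, \eqref{eq:N} now gives $N^j \le \eta^3$ whenever $\mu_0\gamma j \le U+\frac12$.

\paragraph{Late Times}

Let $\mu_0\gamma j>U+\frac12$, so that $\mu(y)\gamma j \ge U$ on near cells. Suppose that $\vartheta_y$ has distance at least $\eta^3$ from $\pi+2\pi\mathbb Z$, and let $2\pi k$ be the nearest multiple of $2\pi$. At the first step $i$ with $\mu(y)\gamma i \ge U$, \eqref{eq:euler} gives $|\zeta^i - 2\pi k| \le \eta$. Since $|\xi| \le 3\eta \le \sin4\eta$, the recursion \eqref{eq:pendulum} cannot leave the interval $|\zeta - 2\pi k| \le 4\eta$ afterwards. Hence $|\vartheta^j - 2\pi k| \le 6\eta$ and
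\[
  \sin\vartheta^j - \vartheta^j + \vartheta_y = (\vartheta_y - 2\pi k) + O(\eta^3).
\]
The main term is an odd sawtooth function of $\vartheta_y$, to which \eqref{eq:odd} applies. The excluded labels fill a fraction $O(\eta^3)$ of the cell, and for them the bracket in \eqref{eq:Phi} is bounded. Thus $N^j \lesssim \eta^3$ in this case, too.

Returning to \eqref{eq:duhamel} and \eqref{eq:table}, we have shown for all $j \le n$ that
\begin{equation} \label{eq:Y}
  Y^j(x_0) = \gamma\mu_0 \sum_{k<j} q^{j-1-k}\, (V^*\tilde\Sigma_k 1)(x_0) + O(\eta^3\lambda_0).
\end{equation}
By (d) and \eqref{eq:table}, the first term is $O(\eta^2\lambda_0)$. This proves (c) for small $\eta$.

\subsection{The Left Boundary}

Neurons to the left of $-1$ are not held by any well, so that (d) needs its own argument. Let $x_0 = -1$. We first show for $j \le n$ that
\begin{equation} \label{eq:sign}
  |q^j| \ge \tfrac12\eta^2\lambda_*\rho_* \qquad \Rightarrow \qquad q^j\, Y^j(-1)>0 .
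\end{equation}
If $\mu_*\gamma j<1$, then $|q^j| \lesssim \delta\lambda_*\rho_*$ by \eqref{eq:Qe}, and there is nothing to prove. Otherwise, \eqref{eq:Qe} gives $|q^j - q^{j-k}| = |Q^{j-k,j}(-1)| \lesssim \delta\lambda_*\rho_*(u_k^{1/2}+u_k)$. The numbers $c_k := (V^*\tilde\Sigma_k1)(-1) = \langle 1,\tilde\Sigma_k1 \rangle$ satisfy $0 \le c_k \lesssim t_k^{1/2}e^{-u_k}$. Therefore \eqref{eq:Y} becomes
\[
  Y^j(-1) = q^j\, \gamma\mu_* \sum_{k<j} c_k + O(\eta^3\lambda_*).
\]
We have $\dualp{1,\phi_i} = 1/\omega_i$, and for $\omega_i \ge 1/\rho_*$ the eigenvalue of $\tilde S_1$ is at least $1-2\gamma\mu_*$. These modes alone give $c_k \gtrsim \gamma k\rho_*$ for $\mu_*\gamma k \le 1$. Hence $\gamma\mu_*\sum_{k<j}c_k \gtrsim 1/\rho_*$, and \eqref{eq:sign} follows for small $\eta$.

Suppose that $q^n>\eta^2\lambda_*\rho_*$; the negative case is symmetric. Let $k \ge 1$ be minimal such that $q^j \ge \frac12\eta^2\lambda_*\rho_*$ for all $k \le j \le n$. For these $j$ we have $0<Y^j(-1)\le\lambda_*$. With the depths $d_r^j := (-1-b_r^j)_+$, we have $q^j = m^{-1/2}\sum_r a_rd_r^j$. If $d_r>0$ throughout a time interval $[i,i'] \subset [k,n]$, then \eqref{eq:step} and $P(-1)=0$ give
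\[
  a_r(d_r^{i'} - d_r^i) = -\frac1{\sqrt m} \Big( Y^{i'} - Y^i + \gamma\mu_* \sum_{j=i}^{i'-1} Y^j \Big)(-1) \le h_* .
\]
This implies $a_r(d_r^n - d_r^k) \le 2h_*$ for every $r$, as follows.
\begin{itemize}
  \item If $a_r=1$ and $d_r^n>0$, take the longest such interval that ends at $n$. It starts at $k$ or at a depth of at most one step, which is below $h_*$.
  \item If $a_r=-1$ and $d_r^k>0$, take the longest such interval that starts at $k$. It ends at $n$ or at a depth of at most one step.
  \item In the remaining cases $a_r(d_r^n - d_r^k) \le 0$.
\end{itemize}
By (a), only $O(mh_*)$ neurons have positive depth at any time up to $n$. Including the step from $k-1$ to $k$, we get $q^n - q^{k-1} \lesssim \sqrt m h_*^2 = \delta\lambda_*\rho_*$. This contradicts $q^n - q^{k-1}>\frac12\eta^2\lambda_*\rho_*$. Thus (d) holds, and the proof of Proposition \ref{prop:trap} is complete. \qed

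\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem \ref{th:lower}]
  The event of Lemma \ref{lemma:initial} has probability at least $1-C/m$. Let $h_1 = h(1) = \delta^2\varepsilon$, $\mu_1 = \mu(1) = \delta^2\varepsilon^2$ and $J = (1-2\pi h_1,1)$. By Proposition \ref{prop:trap}(a), the interval $J$ contains $O(mh_1)$ biases at any time. Hence, on $J$, the network differs from an affine function by $O(\sqrt m h_1^2) = O(\delta^2\sqrt m\mu_1)$. On the other hand,
  \[
    f(x) = -\sqrt m\mu_1 \Big( \cos\frac{x-1}{h_1} + O(\delta^2) \Big), \qquad x \in J,
  \]
  and the cosine is orthogonal to all affine functions on $J$. Therefore, for all $n$,
  \[
    \|\kappa^n\|_2 \gtrsim \sqrt m\, \mu_1 h_1^{1/2} = \delta^3\sqrt m\, \varepsilon^{5/2} = \delta^3 m^{-\frac{s}{5-2s}} . \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:best}]
  For the first part, let $\omega \in \pi\mathbb N$, $\psi(x) = \cos(\omega(x+1))$ and $f = c\,\omega^{-s}(1-\psi)$. We have $f(-1)=0$, $|f| \le 2c\,\omega^{-s}$ and $|f'| \le c\,\omega^{1-s}$. By interpolation, $f$ lies in both unit balls for small $c$. The function $\psi$ has $L_2$ norm one and is orthogonal to affine functions. Two integrations by parts give $|\dualp{(\cdot-b)_+,\psi}| \le 2\omega^{-2}$ for all $b \in \real$. Hence
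  \[
    \|f_\theta - f\|_2 \ge c\,\omega^{-s} - 2\sqrt m\,\omega^{-2} .
  \]
  Choose $\omega$ comparable to a large multiple of $m^{1/(4-2s)}$.

  For the second part, let $g$ be the convolution of $\bar f$ with an even mollifier of width $w$. Both $g-f$ and $g''$ are integrals of second differences, so that $\|g-f\|_2 \lesssim w^s$ and $\|g''\|_2 \lesssim w^{s-2}$. By symmetry, $g(-1) = g'(1) = 0$. Restrict $g'$ to $D$ and extend it by zero. For $w = Cm^{-1/(4-2s)}$, its variation is at most $2\|g''\|_1 \le \sqrt m/4$. By the coarea formula, there is a $u \in [0,1)$ such that $\lfloor \sqrt m g' + u \rfloor$ has at most $m/4$ unit jumps. Place a neuron of matching sign at each jump and all other neurons at $1$. Then $|f_\theta' - g'| \le m^{-1/2}$ and $f_\theta(-1) = 0$. Hence $\|f_\theta - f\|_2 \lesssim w^s + m^{-1/2} \lesssim m^{-s/(4-2s)}$.
\end{proof}

\section{Proof of Main Results: Deep \texorpdfstring{$nd$}{nd}}
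\label{sec:deep}

We track the distance of the iterates from a fixed comparison point. This is a standard device in the NTK literature, see e.g.\ \cite{JT}. It makes smoothness bounds along the iteration unnecessary.

\begin{proof}[Proof of Theorem \ref{th:deep}]
  With probability at least $1-Ce^{-cm}$, all Gaussian matrices have spectral norm $O(\sqrt m)$ \cite[Theorem 4.4.5]{Ver}. Then the fixed features $\psi(x) = m_{L-1}^{-1/2}\sigma(z^{L-1}(x))$ have bounded Euclidean norm. With the rows $\theta_i$ of $\theta$, the network is $f_\theta = m_L^{-1/2}\sum_i W_i^L\sigma(\theta_i\cdot\psi)$. Let $|\cdot|$ be the Frobenius norm and $J_\theta$ the derivative of $\theta \mapsto f_\theta \in L_2$. By the Cauchy--Schwarz inequality,
  \begin{align} \label{eq:J}
    \|J_\theta\| & \lesssim 1, & \|J_\theta - J_{\bar\theta}\| & \lesssim m^{-1/2}|\theta - \bar\theta| .
  \end{align}

  Let $H_0 = J_{\theta^0}J_{\theta^0}^*$ and $\Lambda = (\gamma n)^{-1} + C\sqrt{\tau/m}$, with $C \ge 1$ so large that $\|H_0 - H\| \le \Lambda/2$. Interpolation and coercivity give
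  \[
    \|v\|_{H^{-s}}^2 \lesssim \Lambda^{s/\beta-1}\big(\|v\|_{H^{-\beta}}^2 + \Lambda\|v\|_2^2\big) \lesssim \Lambda^{s/\beta-1}\dualp{v,(H_0+\Lambda)v} .
  \]
  For $v = (H_0+\Lambda)^{-1}\kappa^0$, we combine this with $\dualp{\kappa^0,v} \le \|\kappa^0\|_{H^s}\|v\|_{H^{-s}}$ and get $\Lambda\dualp{\kappa^0,v} \lesssim e_n^2$. Thus $u := -J_{\theta^0}^*v$ satisfies
  \[
    \|\kappa^0 + J_{\theta^0}u\|_2^2 + \Lambda|u|^2 = \Lambda\dualp{\kappa^0,v} \lesssim e_n^2 .
  \]

  Let $\theta^* = \theta^0+u$ and $d_k = |\theta^k - \theta^*|^2$. If $d_k \le d_0$, then Taylor expansions of $f_{\theta^*}$ at $\theta^0$ and at $\theta^k$, together with \eqref{eq:J} and $e_n \le 1$, show that
  \[
    \|J_{\theta^k}(\theta^k - \theta^*) - \kappa^k\|_2 \le C\big(e_n + m^{-1/2}|u|^2\big) \le C_1e_n .
  \]
  If also $\|\kappa^k\|_2 \ge 4C_1e_n$, then for $\gamma \le c$
  \[
    d_{k+1} \le d_k - 2\gamma\|\kappa^k\|_2\big(\|\kappa^k\|_2 - C_1e_n\big) + C\gamma^2\|\kappa^k\|_2^2 \le d_k - \gamma\|\kappa^k\|_2^2 .
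  \]
  Hence either $\|\kappa^k\|_2<4C_1e_n$ for some $k<n$, or $\gamma\sum_{k<n}\|\kappa^k\|_2^2 \le d_0 \lesssim e_n^2/\Lambda \le \gamma n\,e_n^2$. Both cases give the claim.
\end{proof}

\end{document}
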